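# Which geometries induce bias: a dimension-free law for sub-population errors in noiseless classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be accurate on average and unreliable on part of its population. Solvable Gaussian models show that the geometry of the data is enough to cause this, but they cannot say which properties of a general distribution are responsible. We answer this question for noiseless labels produced by a smooth, identifiable parametric teacher, on data with a regular density at the decision boundary. From the data on that boundary we build an information matrix, through a fixed-point equation with a one-body and a two-body term. In the large-sample limit, this matrix determines the local minimax error of every sub-population up to a universal constant. The constant does not depend on the dimension, the architecture, the distribution or the size of the group, and one learner attains the bound for all groups at once. The one-body term alone gives the ℓ₁ Lewis weights, which can be wrong by an unbounded factor. The two-body term corrects this, and no higher term is needed. For linear teachers with a Gaussian prior and a widely randomised threshold, the law also holds at finite sample size in any dimension. Finally, we show when under-representation causes bias and when it does not, and derive a convex programme for fair data collection.

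## Introduction

Machine learning systems often fail at different rates on different groups of people [1]. Some of this disparity can be removed by better training. The rest is imposed by the data, and only different data can remove it. To tell the two apart, one needs to know *how much error a given data geometry forces on a given sub-population.*

Sarao Mannelli, Gerace, Rostamzadeh and Saglietti [2] studied the role of geometry in the Teacher-Mixture (T-M) model, where two spherical Gaussian clusters are labelled by linear teachers. Their replica analysis shows that variances and group-label correlations can bias a classifier even when the groups are balanced or the rule is learnable. Related exact results cover general covariances [3], training dynamics [4] and random projections [5]. These results concern particular learners on Gaussian groups.

Distribution-free theory gives a coarser picture. With $p$ parameters and $n$ noiseless examples, the overall error of a Bayesian learner is governed by $p/n$ [6, 7], but this does not say who bears the error. Multi-group bounds [8, 9] and transfer bounds [10] do apply to sub-populations. They are worst-case statements over classes of distributions.

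In regular statistical models, the Fisher information would settle the question. Noiseless labels have no Fisher information, since the likelihood jumps between zero and one. The local limit of such a problem is a Poisson experiment [11, 12], whose posterior is a random polytope. This polytope has been studied in high dimension for isotropic and axis-parallel directions [13]. We need its width in every direction, for an arbitrary directional law.

In this work, we identify a deterministic matrix that takes the place of the Fisher information. It gives matching upper and lower bounds on the error of each sub-population, with no loss in the dimension. We know of no earlier result that does so for general distributions.

Sec. I defines the setting and states the two main theorems. Sec. II uses them to trace the sources of bias. Sec. III treats mitigation. The proofs of the main theorems are in the appendices.

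## I. Modelling arbitrary sub-populations

Consider a clinical trial used to learn who responds to a treatment. Once the trial is large, most patients are clear cases. Only borderline patients still teach the model something, and only they are still at risk of a wrong decision. We therefore describe each group by its borderline members.

**Formal definition.** An input $\xi$ lies in a measurable space and may include group attributes. Its label is $y_\theta(\xi)=\operatorname{sign} f(\theta,\xi)$, where $\theta$ belongs to a compact set $\Theta\subset\mathbb R^p$. The teacher $\theta^*$ is an interior point. The *margin* and the *tangent feature* of an input are
$$m(\xi)=f(\theta^*,\xi),\qquad x(\xi)=\nabla_\theta f(\theta^*,\xi).$$
The learner sees $n$ labelled inputs drawn independently from a law $P$. A *sub-population* is any input law $Q$. It may be a group within $P$, an intersection of groups, or a group absent from training. We write $\epsilon_n(Q;\theta)$ for the expected test error on $Q$ when the teacher is $\theta$.

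We make three assumptions.

**(A1) Smoothness.** There is a function $B(\xi)\ge1$ such that $|x|\le B$ and $|f(\theta^*+h,\xi)-m-x\cdot h|\le B|h|^2$ for all $h$ in a fixed neighbourhood of $0$.

**(A2) Boundary measure.** We say that a law $Q$ has *boundary measure* $\nu_Q$ if $\nu_Q$ is a finite measure on $\mathbb R^p$ with a finite first moment and
$$\lim_{\delta\to0}\frac1\delta\,\mathbb E_Q\,\psi(x,m/\delta)=\iint\psi\,d\nu_Q\,dt,\qquad \lim_{K\to\infty}\limsup_{\delta\to0}\frac1\delta\,Q(B>K,\ |m|\le\delta B)=0,$$
for every continuous, compactly supported $\psi$. We assume that $P$ has a boundary measure.

**(A3) Identifiability.** For some $c_0,C_0>0$, we have $P(y_\theta\ne y_{\theta^*})\ge c_0|\theta-\theta^*|$ on $\Theta$. Moreover, for each ball of radius $\delta$ in $\Theta$, the label varies over that ball with $P$-probability at most $C_0\delta$.

Informally, $\nu_Q$ is the law of $x$ given $m=0$, multiplied by the density of $m$ at zero. By the coarea formula, (A1) and (A2) hold if the inputs have a continuous, compactly supported density, $f$ is $C^2$, and $\nabla_\xi f\neq0$ on the decision boundary. For a neural network, (A3) requires that parameter symmetries be removed from $\Theta$.

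The *Gibbs learner* [7, 14] draws a parameter from the posterior. Under the uniform prior on $\Theta$, it picks a uniformly random parameter that fits the training set. It uses no knowledge of $P$ or $Q$.

**The information matrix.** Let $\nu$ be a finite measure on $\mathbb R^p$ with a finite first moment, ignoring any mass at the origin. For a matrix $J\succ0$, set
$$|x|_J=\sqrt{x^\top J^{-1}x},\qquad e=x/|x|_J .$$
Let $\mu_J$ be the image of $|x|_J\,\nu(dx)$ under $x\mapsto e$. Two normalised features have correlation $r=e^\top J^{-1}e'\in[-1,1]$. With $\omega(r)=-\log(1-r^2)$, define
$$\mathcal N(J)=\int ee^\top d\mu_J(e),\qquad \mathcal K(J)=\iint \omega(r)\,(e'-re)(e'-re)^\top d\mu_J(e)\,d\mu_J(e').$$
The second integrand is zero when $r^2=1$. Given a prior precision $\Lambda$, an *information matrix* is a solution $J\succ0$ of
$$\boxed{\,J=\Lambda+\mathcal N(J)+\mathcal K(J).\,}\tag{1}$$

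A solution exists if $\Lambda\succ0$, or if $\Lambda=0$ and the support of $\nu$ spans $\mathbb R^p$ (Appendix B). Under (A1)–(A3), the support of $\nu_P$ does span.

Dropping $\mathcal K$ leaves the equation $M=\Lambda+\mathcal N(M)$, which defines the (regularised) ℓ₁ Lewis weights [15, 16]. We call its solution $M$ the *Lewis matrix*. The term $\mathcal K$ accounts for pairs of individuals with nearly parallel features.

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

**Theorem 1 (smooth teachers, large samples).** *Assume (A1)–(A3). Let $J$ be any solution of Eq. (1) with $\nu=\nu_P$ and $\Lambda=0$. For a sub-population $Q$ with a boundary measure, put*
$$\mathcal I(Q)=\int|x|_J\,d\nu_Q(x).$$

*(i) For the Gibbs learner, the limit $\mathcal E(Q)=\lim_{n\to\infty} n\,\epsilon_n(Q;\theta^*)$ exists, and*
$$c\,\mathcal I(Q)\le\mathcal E(Q)\le C\,\mathcal I(Q).$$

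*(ii) Every learner, including a randomised one that is designed for $P$ and $Q$ and may output any classifier, satisfies*
$$\liminf_{n\to\infty}\ n\sup_{|\theta-\theta^*|\le n^{-1/2}}\epsilon_n(Q;\theta)\ \ge\ \tfrac12\,\mathcal E(Q).$$

The constants do not depend on $p$, $f$, $P$, $Q$, or the constants in the assumptions. The speed of convergence does. The next result removes the limit for linear teachers with a randomised threshold, such as a randomised dose. This device is known as dithering in one-bit sensing [17].

**Theorem 2 (linear teachers, finite samples).** *There is a universal $n_0$ such that the following holds for all $n\ge n_0$ and all $p$. Let $\theta\sim N(0,\Lambda^{-1})$. An input is a pair $(x,t)$, with $t$ uniform on $[-\frac12,\frac12]$ and independent of $x$. Its label is $\operatorname{sign}(\theta\cdot x-t)$. Let $P$ and $Q$ be any two laws for $x$ supported on $\{x^\top\Lambda^{-1}x\le1/(80\log n)\}$, and let $J$ solve Eq. (1) with $\nu=nP$.*

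*Then, on average over $\theta$, the Gibbs learner for this prior has error at most $C\,\mathbb E_Q|x|_J$ on $Q$, and every learner has error at least $c\,\mathbb E_Q|x|_J$.*

Theorem 2 allows $p\gg n$, and $Q$ may be concentrated on a single feature vector.

## II. Tracing the sources of bias

In this section we work under the assumptions of Theorem 1. The trace of Eq. (1) gives a sum rule, proved in Appendix B:
$$p/2\le\mathcal I(P)\le p.\tag{2}$$
The total error is thus of order $p/n$ for every geometry. The geometry decides how it is shared.

### A. Representation and unshared directions

Let $Q$ be a group that forms a fraction $\rho$ of $P$. Suppose that its boundary features span $k_1$ dimensions, and that those of everyone else span a subspace of codimension $k_0$. Then
$$\frac{k_0}{3\rho}\le\mathcal I(Q)\le\frac{k_1}{\rho}.\tag{3}$$

To see this, choose coordinates with $J=I$. The group has $\mu_J$-mass $w=\rho\,\mathcal I(Q)$. It contributes to $\mathcal N\preceq I$ a matrix of rank $k_1$ and trace $w$, so $w\le k_1$.

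Now take the trace of Eq. (1) over the $k_0$ directions orthogonal to everyone else. The one-body term contributes at most $w$. A pair contributes only if it has a member in the group, and then at most $(1-r^2)\omega(r)\le r^2$. Since $\int r^2d\mu_J(e')\le1$, we get $k_0\le3w$.

**Remark 1.** A rare group pays for every direction that only it explores. It never pays for more directions than it occupies.

### B. The Teacher-Mixture model

In the T-M model [2], group $g=\pm$ has frequency $\rho_g$ and spherical variance $\Delta_g$ in dimension $d$. Its margin is Gaussian, with mean $g\,m_T^g+b_T^g$ and variance $\Delta_g$. Put $z_g=(g\,m_T^g+b_T^g)/\sqrt{\Delta_g}$. We fix the scale of each teacher by letting its weights move only orthogonally to the true ones, so that each rule has $d$ parameters, including the bias. Assumptions (A1)–(A3) then hold on any ball, with $B=1+|x|$.

If the model has *one rule per group*, the tangent features of the groups lie in complementary subspaces. Eq. (3) gives
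$$\mathcal E(Q_g)\asymp d/\rho_g .$$

If the model has *one shared rule*, the tangent feature is $(\xi_\perp,1)$ up to a linear map, where $\xi_\perp$ is the part of the input orthogonal to the teacher. It has $d-2$ centred, spherical "bulk" coordinates and two others. By symmetry, we can take $J$ block diagonal and scalar on the bulk.

Omitting the two other coordinates lowers $\mathcal I(P)$ by at most $\int|x_{\rm other}|_J^2/|x|_J\,d\nu_P$, which is at most $2$ because $\mathcal N\preceq J$. The bulk part of $\mathcal I(Q_g)$ is proportional to $\sqrt{\Delta_g}$ times the density of the margin at zero, hence to $e^{-z_g^2/2}$. By Eq. (2), for fixed model parameters and large $d$,
$$\mathcal E(Q_g)\asymp d\;\frac{e^{-z_g^2/2}}{\rho_+e^{-z_+^2/2}+\rho_-e^{-z_-^2/2}} .$$

**Remark 2.** Up to constants, the ratio of the two errors depends only on representation when the rules are separate. It does not depend on representation when the rule is shared. In that case, rebalancing cannot remove a large disparity.

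### C. Beyond covariances

Suppose that group $g$ has boundary features $x=R_g\,u$, with $u$ uniform on the sphere and $R_g\ge0$ independent of $u$. Suppose also that all groups have the same margin density at zero. Then $J$ can be taken scalar, and $\mathcal I(Q_g)\propto\mathbb E R_g$. The covariance fixes only $\mathbb E R_g^2$.

**Remark 3.** Two groups with equal sizes, and with boundary features of equal mean and covariance, can have an arbitrarily large error ratio.

### D. Matched individuals

Take $k\ge64$ strata, each with its own unknown threshold, and one unknown offset between two groups. In an orthonormal basis $a_0,\dots,a_k$, the features are $a_i\pm a_0$ for $1\le i\le k$. Rescale $\nu$ to give each of them unit mass. We ask how well the offset is learnt, which is the error of a test group with feature $a_0$.

By symmetry, $J$ and $M$ can be taken diagonal, with all the features having the same norm. For $M$, this norm is $(k+1)/2k$, so $M_{00}\le4k$.

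For $J$, Eq. (2) places the common norm $\varsigma$ in $[\frac14,1]$, so $J_{00}\ge\mathcal N_{00}\ge2k$. The two features of a stratum therefore satisfy $1-r=2/(J_{00}\varsigma^2)\le16/k$. These pairs alone give
$$J_{00}\ge\mathcal K_{00}\ge2k\log(k/32).$$

**Remark 4.** Lewis weights overestimate this error by a factor of at least $c\sqrt{\log k}$. The two-body term cannot be omitted.

The gain comes from two similar individuals who fall on opposite sides of the boundary and bracket it. The bracket width has a density that vanishes linearly at zero. Such densities are the classical source of $\sqrt{k\log k}$ rates [18].

When near-duplicates are rare, the simpler matrix is enough. The proof of Theorem 1 shows that its upper bound always holds with $M$ in place of $J$. Its lower bound holds with constant $c/\sqrt D$ whenever $\mathcal K(M)\preceq DM$, with $D\ge1$.

## III. Mitigation strategies

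**Changing the learner.** Theorem 1(ii) covers loss reweighing, fairness constraints and the coupled networks of [2]. In the local minimax sense, none of them can lower the large-sample error of any group below half that of the Gibbs learner. A larger disparity can be closed algorithmically only by raising the error of the better-served group.

**Changing the data.** The composition of the training set is a more powerful tool. The following result is an analogue of the Kiefer–Wolfowitz equivalence theorem [19].

**Theorem 3.** *Assume (A1). Let $Q_1,\dots,Q_G$ have boundary measures $\nu_1,\dots,\nu_G$ whose supports jointly span $\mathbb R^p$. Consider the convex programme*
$$\max_{A\succ0}\ \log\det A\quad\text{subject to}\quad\int|Ax|\,d\nu_g\le p\quad\text{for all }g.$$
*Its Lagrange multipliers $\rho_g$ sum to one. If the mixture $P=\sum_g\rho_gQ_g$ satisfies (A3), training on it gives $\mathcal E(Q_g)\le Cp$ for every $g$. Conversely, every mixture satisfying (A3) has $\max_g\mathcal E(Q_g)\ge cp$.*

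*Proof.* The feasible set is bounded and strictly feasible, so an optimum and multipliers exist. Stationarity reads $2A^{-1}=AN+NA$, where $N=\sum_g\rho_g\int xx^\top/|Ax|\,d\nu_g$. This Lyapunov equation has the unique solution $N=A^{-2}$. Hence $M=A^{-2}$ is the Lewis matrix of $\sum_g\rho_g\nu_g$.

Complementary slackness gives $p=\operatorname{tr}(A^2N)=p\sum_g\rho_g$. The upper bound with $M$ gives $\mathcal E(Q_g)\le C\int|Ax|\,d\nu_g\le Cp$. The converse follows from Eq. (2), since $\max_g\mathcal E(Q_g)\ge\mathcal E(P)$. ∎

**Remark 5.** Under these assumptions, suitable recruitment brings every group to an expected error of order at most $p/n$, however many groups there are.

## IV. Discussion

For smooth, identifiable teachers and noiseless labels, the order of the large-sample error forced on each group is set by one matrix. That matrix depends on single borderline individuals and on pairs of them. Larger configurations affect the error by at most a constant factor, even though a vertex of the posterior polytope involves $p$ examples.

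The result has three main limitations. First, our constants are far from optimal. They identify large disparities but cannot decide a threshold such as the 80% rule, for which exact models like [2] remain necessary. Second, we do not treat label noise, misspecified students or non-identifiable networks. Third, the finite-sample theorem needs a linear teacher and a threshold whose range exceeds the prior spread of the score by a factor of order $\sqrt{\log n}$. Extending it to general architectures is the most natural next step.

## References

1. J. Buolamwini and T. Gebru, Gender shades, FAT* (2018).
2. S. Sarao Mannelli, F. Gerace, N. Rostamzadeh and L. Saglietti, Bias-inducing geometries: an exactly solvable data model with fairness implications, arXiv:2205.15935.
3. B. Loureiro et al., Learning Gaussian mixtures with generalised linear models, arXiv:2106.03791.
4. A. Jain, R. Nobahari, A. Baratin and S. Sarao Mannelli, Bias in motion, NeurIPS (2024).
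5. A. Subramonian, S. J. Bell, L. Sagun and E. Dohmatob, An effective theory of bias amplification, arXiv:2410.17263.
6. S. Amari, A universal theorem on learning curves, Neural Networks 6 (1993).
7. D. Haussler, M. Kearns and R. Schapire, Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, Machine Learning 14 (1994).
8. N. Ardeshir, S. Deng, D. Hsu and J. Liu, Group-realizable multi-group learning by minimizing empirical risk, arXiv:2601.16922.
9. N. Bergam, S. Deng and D. Hsu, A one-inclusion graph approach to multi-group learning, arXiv:2603.23208.
10. S. Hanneke and S. Kpotufe, On the value of target data in transfer learning, NeurIPS (2019).
11. I. Ibragimov and R. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, 1981).
12. V. Chernozhukov and H. Hong, Likelihood estimation and inference in a class of nonregular econometric models, Econometrica 72 (2004).
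13. F. Baccelli and E. O'Reilly, The stochastic geometry of unconstrained one-bit data compression, arXiv:1810.06095.
14. M. Opper and D. Haussler, Generalization performance of Bayes optimal classification algorithm for learning a perceptron, Phys. Rev. Lett. 66 (1991).
15. D. R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978).
16. M. B. Cohen and R. Peng, $\ell_p$ row sampling by Lewis weights, STOC (2015).
17. S. Dirksen and S. Mendelson, Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing, arXiv:1805.09409.
18. M. Woodroofe, Maximum likelihood estimation of a translation parameter of a truncated distribution, Ann. Math. Statist. 43 (1972).
19. J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960).
20. G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge, 2017).
21. A. K. Han, Non-parametric analysis of a generalized regression model, J. Econometrics 35 (1987).
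22. R. Gill and B. Levit, Applications of the van Trees inequality, Bernoulli 1 (1995).
23. A. Laddha, Y. T. Lee and S. Vempala, Strong self-concordance and sampling, STOC (2020).
24. T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009).
25. J. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, J. Funct. Anal. 262 (2012).
26. S. Resnick, *Extreme Values, Regular Variation, and Point Processes* (Springer, 1987).

## Appendix A: Notation and standard facts

We write $\preceq$ for the order on symmetric matrices, $v^{\otimes2}=vv^\top$, and $\Pi_e=ee^\top$. A *replica* $\theta'$ is a draw from the posterior that is independent of $\theta$ given the data.

If a test label has posterior probabilities $q$ and $1-q$, any prediction errs with probability at least $\min(q,1-q)\ge q(1-q)$. The Bayes error is therefore at least half the probability that $\theta$ and $\theta'$ disagree.

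We use three facts about a Poisson process $\eta=\{\zeta_i\}$ with intensity $\lambda$ [20].

- *Mecke's formula.* For $\Phi\ge0$, $\mathbb E\sum_i\Phi(\zeta_i,\eta)=\int\mathbb E\,\Phi(\zeta,\eta+\delta_\zeta)\,d\lambda(\zeta)$.
- *Pair sums.* For a symmetric integrable kernel $k$, the sum $\sum_{i\ne j}k(\zeta_i,\zeta_j)$ has mean $\iint k$ and variance $2\iint k^2+4\int(\int k)^2$, when the corresponding integrals of $|k|$ are finite.
- *Derivatives.* Let $\lambda$ be finite, let $\Phi$ be bounded, and let $\eta_z$ have intensity $z\lambda$. Put $\mathsf D_\zeta\Phi(\eta)=\Phi(\eta+\delta_\zeta)-\Phi(\eta)$. Then $\partial_z^q\,\mathbb E\Phi(\eta_z)=\int\mathbb E\,\mathsf D_{\zeta_1}\cdots\mathsf D_{\zeta_q}\Phi(\eta_z)\,d\lambda^q$.

## Appendix B: The fixed-point equation

**Invariance.** Eq. (1) is equivariant under linear changes of coordinates. It is unchanged if features are replaced by their negatives. Replacing $(\nu,J)$ by $(a\nu,a^2J)$ multiplies both $\mathcal N$ and $\mathcal K$ by $a^2$.

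**Existence.** The map $\mathcal N(J)=\int xx^\top/|x|_J\,d\nu$ is monotone and homogeneous of degree $\frac12$. So $J\mapsto\Lambda+\mathcal N(J)$ is a $\frac12$-contraction in the Thompson metric on positive definite matrices, as in [16]. This gives a unique Lewis matrix $M$.

Let $\bar m\ge1$ bound the mass of $\mu_J$. We have both $(e'-re)^{\otimes2}\preceq2(e^{\otimes2}+e'^{\otimes2})$ and $(e'-re)^{\otimes2}\preceq(1-r^2)J$. Use the first bound when $\omega\le4\bar m$. Otherwise use the second, noting that $(1-r^2)\omega=\omega \exp(-\omega)\le1/(2\bar m^2)$. This gives
$$\mathcal K(J)\preceq16\bar m^2\,\mathcal N(J)+J/2.\tag{B1}$$

If $M\preceq J\preceq GM$, the mass of $\mu_J$ is at most $\operatorname{tr}(M^{-1}\mathcal N(M))\le p$. The right side of Eq. (1) then lies between $M$ and $(1+17p^2\sqrt G+G/2)M$. For large $G$, it is a continuous self-map of this compact convex set. Brouwer's theorem gives a solution. Restricting the argument to invariant matrices gives a solution that shares the orthogonal symmetries of the problem.

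**Sum rule.** Take a solution with $\Lambda=0$, in coordinates where $J=I$. Then $\operatorname{tr}\mathcal N=\int|x|\,d\nu$. Since $\mathcal N\preceq I$,
$$0\le\operatorname{tr}\mathcal K\le\iint r^2\,d\mu_J\,d\mu_J=\operatorname{tr}\mathcal N^2\le\operatorname{tr}\mathcal N .$$
The traces of $\mathcal N$ and $\mathcal K$ sum to $p$, which proves Eq. (2).

## Appendix C: The boundary experiment

Let $\Lambda\succ0$ and $\theta\sim N(0,\Lambda^{-1})$. In the *boundary experiment*, one observes an independent Poisson process $\{(x_i,t_i)\}$ with intensity $\nu\otimes dt$, together with the signs of $x_i\cdot\theta-t_i$. The hyperplanes are locally finite. The posterior is the prior restricted to a cell with non-empty interior.

Both main theorems follow from the next statement.

**Proposition.** *Let $J\succ0$ satisfy $\mathcal N(J)\preceq J$, and let $u\in\mathbb R^p$.*

*(a) If $J\preceq\Lambda+\mathcal N(J)+\mathcal K(J)$, then $\mathbb E\,(u\cdot(\theta-\theta'))^2\le C|u|_J^2$.*

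*(b) If $\Lambda\preceq J$ and $\mathcal K(J)\preceq DJ$ with $D\ge1$, then $\mathbb E\,|u\cdot(\theta-\theta')|\ge c|u|_J/\sqrt D$.*

Change coordinates so that $J=I$. Divide each $(x_i,t_i)$ by $|x_i|$ and multiply it by a random sign. The hyperplanes do not change. We may therefore assume that $\nu=\mu$ is a finite symmetric measure on the unit sphere, with
$$\mathcal N=\int\Pi_e\,d\mu\preceq I.\tag{C1}$$
In particular, $\int r^2d\mu(e')\le1$ for every $e$. It follows that
$$\mu\{e':r\ge\tfrac12\}\le4,\qquad\iint r^2(e'-re)^{\otimes2}d\mu\,d\mu\preceq4\mathcal N.\tag{C2}$$

### 1. Proof of the upper bound

Let $\Sigma_\beta$ be the expected posterior covariance at intensity $\beta\mu$. Thus $0\prec\Sigma_\beta\preceq\Lambda^{-1}$. We will prove that, for $\sigma\ge1$ and $0<\gamma\le1$,
$$\Sigma_\beta\preceq\sigma^2I\quad\Longrightarrow\quad\Sigma_{\beta+\gamma}^{-1}\succeq\Lambda+\frac{c_1\gamma^2}{\sigma}(\mathcal N+\mathcal K),\tag{C3}$$
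where $c_1\le1$ is universal.

This implies (a). By hypothesis, the right side is at least $(c_1\gamma^2/\sigma)I$. A batch of intensity $\gamma=4/\sqrt{c_1\sigma}$ therefore divides $\sigma$ by four. Put $\sigma_*=16/c_1$. Start at $\beta=0$ from $\sigma=4^j\sigma_*$ with $j$ large, and iterate down to $\sigma_*$. The total intensity used is at most $\sum_{i\ge1}2^{-i}=1$. Hence $\mathbb E(\theta-\theta')^{\otimes2}=2\Sigma_1\preceq2\sigma_*^2I$.

**Linear updates.** Let $\mathcal D$ be the data at intensity $\beta\mu$. Put $\hat\theta=\mathbb E[\theta|\mathcal D]$ and $h=\theta-\hat\theta$. Suppose that a statistic $T$, computed from $\mathcal D$ and the new batch, satisfies
$$\mathbb E[T\,|\,\theta,\mathcal D]=\Gamma h,\qquad\mathbb E\operatorname{Cov}(T\,|\,\theta,\mathcal D)\preceq a\Gamma,$$
with $\Gamma\succeq0$ deterministic. Put $S=(\Sigma_\beta^{-1}+\Gamma/a)^{-1}$. The estimator $\hat\theta+ST/a$ has error $S\Sigma_\beta^{-1}h-S(T-\Gamma h)/a$. The two terms are uncorrelated, so the second moment of the error is at most $S$. Consequently,
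$$\Sigma_{\beta+\gamma}^{-1}\succeq\Lambda+\Gamma/a.\tag{C4}$$

In the new batch, recentre the thresholds as $\tau_i=t_i-e_i\cdot\hat\theta$, and write $y_i=\mathbf 1\{\tau_i<e_i\cdot h\}$. Given $\theta$ and $\mathcal D$, the points $(e_i,\tau_i)$ are Poisson with intensity $\gamma\mu\otimes d\tau$.

**One-body statistic.** The sum $T_1=\sum_ie_i(y_i-\mathbf 1\{\tau_i<0\})$ has conditional mean $\gamma\mathcal Nh$ and conditional covariance $\gamma\int|e\cdot h|\,\Pi_e\,d\mu$. Since $\mathbb E|e\cdot h|\le\sigma$, Eq. (C4) holds with $\Gamma=\gamma\mathcal N$ and $a=\sigma$.

**Two-body statistic.** For a pair with $\frac12\le r<1$, put $w=e-e'$ and $\delta=|w|\in(0,1]$. Define
$$\psi(g)=\frac{\mathbf 1\{|g|\le1\}}{|g|+\delta},\qquad\ell=\int\psi=2\log(1+1/\delta).$$
Note that $\ell\ge1$ and $\delta\ell\le2$. Summing and integrating over such pairs only, set
$$T_2=\sum_{i\ne j}w_{ij}\,\psi_{ij}(\tau_i-\tau_j)\,(y_i-y_j),\qquad\mathcal W=\iint\ell\,w^{\otimes2}d\mu\,d\mu .$$
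As in rank estimators [21], only pairs with different labels contribute. The kernel is symmetric. For fixed $g=\tau-\tau'$,
$$\int(y-y')\,d\tau=w\cdot h-g,\qquad\int|y-y'|\,d\tau=|w\cdot h-g|.$$
Since $\psi$ is even, $T_2$ has conditional mean exactly $\gamma^2\mathcal Wh$.

We now bound the two terms in the variance of $u\cdot T_2$. For the first,
$$\mathbb E\int\psi(g)^2\,|w\cdot h-g|\,dg\le\ell+\frac2\delta\,\mathbb E|w\cdot h|\le3\sigma\ell .$$
Its expectation is thus at most $6\sigma\gamma^2\,u^\top\mathcal Wu$.

For the second, let $\chi(\tau)=\int\psi(\tau-\tau')|y-y'|\,d\tau'$. By Cauchy–Schwarz in $e'$ and Eq. (C2), this term is at most
$$16\gamma^3\iint(u\cdot w)^2\int\chi^2\,d\tau\,d\mu\,d\mu .$$
If $y\ne y'$, then $|\tau-\tau'|\ge q$, where $q=|\tau-e\cdot h|-|w\cdot h|$. Hence $\chi\le\ell$ always, and $\chi\le2\log_+(1/q)$ when $q>0$. This gives
$$\mathbb E\int\chi^2d\tau\le2\ell^2\sigma\delta+16\le20\sigma\ell .$$
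So Eq. (C4) also holds with $\Gamma=\gamma^2\mathcal W$ and $a=C\sigma$.

**Comparison with $\mathcal K$.** For $|r|<\frac12$ we have $\omega\le2r^2$. By Eq. (C2), these pairs contribute at most $8\mathcal N$ to $\mathcal K$.

For $\frac12\le r<1$, write $e'-re=-w+(1-r)e$. Here $\omega\le2\ell$ and $(1-r)^2\omega\le1$. These pairs contribute at most $4\mathcal W+8\mathcal N$. Pairs with $r\le-\frac12$ contribute the same amount, by symmetry.

Thus $\mathcal K\preceq C(\mathcal N+\mathcal W)$. Averaging the two instances of Eq. (C4) proves Eq. (C3). ∎

### 2. A Cramér–Rao inequality for cells

The lower bound starts from an argument of van Trees type [22]. We use a vector field that becomes tangent to every hyperplane. The estimate on its derivative is the one behind strong self-concordance of the logarithmic barrier [23].

**Lemma 1.** *Let $\theta\sim N(\theta_0,I/L)$. Let $d_i=e_i\cdot\theta-t_i$ be finitely many fixed affine functions with $|e_i|=1$, and put $H=LI+\sum_i\Pi_{e_i}/d_i^2$. Then*
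$$\mathbb E\operatorname{Var}\big(u\cdot\theta\,\big|\,(\operatorname{sign}d_i)_i\big)\ge\tfrac14\,\mathbb E\,u^\top H^{-1}u .$$

*Proof.* For $\varepsilon>0$, let $w_i=1/(d_i^2+\varepsilon^2)$ and $H_\varepsilon=LI+\sum_iw_i\Pi_{e_i}$. The field $V(\theta)=H_\varepsilon^{-1}u$ is smooth and bounded, with bounded derivatives. Put $Z=L(\theta-\theta_0)\cdot V-\operatorname{div}V$. Gaussian integration by parts gives
$$\mathbb E[(u\cdot\theta)Z]=\mathbb E\,u^\top H_\varepsilon^{-1}u=:E_\varepsilon,\qquad\mathbb EZ^2=L\,\mathbb E|V|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).$$

Differentiating $V$ yields $\operatorname{tr}((\nabla V)^2)=\sum_{i,j}k_ik_jG_{ij}^2$, where
$$k_i=2d_iw_i\,(e_i\cdot V),\qquad G_{ij}=\sqrt{w_iw_j}\;e_i^\top H_\varepsilon^{-1}e_j .$$
Since $0\preceq G\preceq I$, each row satisfies $\sum_jG_{ij}^2\le1$. The trace is therefore at most $\sum_ik_i^2\le4\sum_iw_i(e_i\cdot V)^2$. It follows that $\mathbb EZ^2\le4\,\mathbb E\,V^\top H_\varepsilon V=4E_\varepsilon$.

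On the hyperplane $d_i=0$, we have $(e_i\cdot V)^2\le\varepsilon^2\,V^\top H_\varepsilon V\le\varepsilon^2|u|^2/L$. Let $\varphi$ be the conditional mean of $u\cdot\theta$, which is constant on each of finitely many cells. The divergence theorem on each cell gives $\mathbb E[\varphi Z]=O(\varepsilon)$. By Cauchy–Schwarz,
$$(E_\varepsilon+O(\varepsilon))^2\le4E_\varepsilon\,\mathbb E(u\cdot\theta-\varphi)^2 .$$
Let $\varepsilon\to0$ and use dominated convergence. ∎

### 3. Configurations larger than pairs are negligible

To bound $u^\top H^{-1}u$ from below, we need a vector that is close to $u$ and almost parallel to all nearby hyperplanes. This is the main step of the proof.

**Lemma 2.** *Assume Eq. (C1) and $\mathcal K\preceq DI$, with $D\ge1$. Let $\eta=\{(e_i,s_i)\}$ be Poisson with intensity $\mu\otimes ds$ on $s>0$. For every unit vector $u$ there is a random vector $v$ such that*
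$$|v|\le1,\qquad\mathbb E\,u\cdot v\ge\tfrac34,\qquad\mathbb E\sum_i\frac{(e_i\cdot v)^2}{s_i^2}\le C_1D,$$
*where $C_1\ge1$ is universal.*

*Proof.* **Construction.** Fix a sufficiently small universal $b_0>0$. For $k\ge0$, set
$$b_{k+1}=b_k^{11/10},\qquad l_k=\log(b_k/b_{k+1}),\qquad m_k=\lceil \exp(l_k)\rceil=\lceil b_k^{-1/10}\rceil .$$
*Block* $k$ consists of the points with $b_{k+1}<s\le b_k$. A *sweep* over a set of points applies the Kaczmarz projections $I-\Pi_{e_i}$ [24] in order of decreasing $s_i$.

Start from $u$. At *stage* $k=0,1,\dots$, perform $m_k$ sweeps over the union of blocks $k$ and $k+1$. Let $v=v(\eta)$ be the result. There are finitely many points below $b_0$, so $v$ is a finite product of projections applied to $u$. In particular, $|v|\le1$.

A point in block $k$ is used only at stages $k-1$ and $k$, and at most $4s^{-1/10}$ times. Deleting it replaces its factors by $I$ and changes nothing else.

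**A bound on products.** Consider a product $W$ of contractions, in which each direction $e_j$, $j=1,\dots,q$, enters only through $n_j$ factors $I-\Pi_{e_j}$ at fixed positions. Let $\mathsf D_j$ be the difference between keeping these factors and deleting them. We claim that
$$\Big\|\int\mathsf D_1\cdots\mathsf D_q\,W\,d\mu^q\Big\|\le\prod_jn_j^2.\tag{C5}$$
If a further direction $e$ enters through one factor $\Pi_e$ and $n'$ factors $I-\Pi_e$, integrating it as well multiplies the bound by at most $(n'+1)^2$.

To prove this, expand each $I-\Pi_{e_j}$. The difference $\mathsf D_j$ removes the term with no $\Pi_{e_j}$. Group the other terms by the first and last positions at which $\Pi_{e_j}$ is chosen, and resum the factors in between. There are at most $n_j^2$ groups. Treat $e$ in the same way. In each resulting product, all dependence on a direction lies between two copies of its projector. If the two positions coincide, use $\Pi=\Pi^2$.

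Read such a product from right to left, as in [25]. When a set $O$ of directions is open, the current vector is an element $F$ of $L^2(\mu^O;\mathbb R^p)$. Three operations occur.

- Opening a direction is the map $F\mapsto\Pi_eF$. It has norm at most one by Eq. (C1).
- Closing a direction is the adjoint map $F\mapsto\int\Pi_eF\,d\mu(e)$.
- Every other factor is a pointwise contraction.

Each integrated product thus has norm at most one, which proves the claim.

A quadratic expression in $v$ uses a point at most $8s^{-1/10}$ times. Define
$$\Upsilon(b)=\int_0^b64s^{-1/5}ds=80\,b^{4/5}.$$
By Eq. (C5) and Appendix A, each derivative with respect to the intensity of the points below $b$ costs at most a factor $\Upsilon(b)$.

**The vector moves little.** Let $v_k$ be the output after deleting all points with $s\le b_k$, so that $v_0=u$. Condition on the points above $b_k$, and apply the first-derivative bound to $v_k\cdot v$ and to $|v|^2$. This gives
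$$\mathbb E\,u\cdot v\ge1-\Upsilon(b_0)\ge\tfrac34,\qquad\mathbb E|v-v_k|^2\le3\Upsilon(b_k).\tag{C6}$$

**The energy.** Points above $b_0$ are independent of $v$, and contribute at most $1/b_0$. By Mecke's formula, the remaining points contribute $\int_0^{b_0}s^{-2}\,\mathbb ER_s\,ds$, where
$$R_s(\eta)=\int\big(e\cdot v(\eta+\delta_{(e,s)})\big)^2d\mu(e).$$

Let $s$ lie in block $k$, and put $k'=\max(k-1,0)$. Condition on the points above $b_{k'}$. All their projections are applied before any projection from blocks $k,k+1,\dots$. Expand $\mathbb ER_s$ to second order in the intensity of the points below $b_{k'}$.

- *No other point.* The last projection is $I-\Pi_e$, so the term vanishes.
- *One other point $(e',s')$ with $s'>s$.* The last projection is again $I-\Pi_e$, and the term vanishes.
- *One other point with $s'<s$.* The output is $[(I-\Pi_{e'})(I-\Pi_e)]^Nv_{k'}$ for some $N\ge1$. If $s'>b_{k+2}$, both points take part in stage $k$, so $N\ge m_k$.
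- *Remainder.* By Eq. (C5), it is at most $\frac12(9s^{-1/10})^2\,\Upsilon(b_{k'})^2$.

To evaluate the third item, put $a=e'-re$ and $X=(I-\Pi_{e'})(I-\Pi_e)$. Then $e^\top X=-r\,a^\top$ and $a^\top X=r^2a^\top$. The squared residual is therefore $r^{4N-2}(a\cdot v_{k'})^2$.

Define $K_k=\iint r^{2m_k}(e'-re)^{\otimes2}d\mu\,d\mu$. Using Eq. (C2) for $s'\le b_{k+2}$, we obtain
$$\mathbb ER_s\le s\,\mathbb E\,v_{k'}^\top K_kv_{k'}+4b_{k+2}+Cs^{-1/5}b_{k'}^{8/5}.$$
The contribution of block $k$ is thus at most
$$l_k\,\mathbb E\,v_{k'}^\top K_kv_{k'}+4b_{k+1}^{1/10}+Cb_{k+1}^{-6/5}b_{k'}^{8/5}.\tag{C7}$$
Since $b_{k+1}\ge b_{k'}^{1.21}$, the last term is at most $Cb_{k'}^{1/10}$. The last two terms therefore have a universally bounded sum over $k$.

**Summing the pair terms.** Put $m_{-1}=0$. Since $l_{k-1}=\frac{10}{11}l_k$ for $k\ge1$, we have $\sum_{m_{k-1}<j\le m_k}1/j\ge l_k/22$ for all $k$ when $b_0$ is small. Hence
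$$\sum_kl_k\,r^{2m_k}\le22\sum_{j\ge1}\frac{r^{2j}}j=22\,\omega(r).$$
This gives $\sum_kl_kK_k\preceq22\,\mathcal K\preceq22D\,I$. Writing $v_{k'}=v+(v_{k'}-v)$ and using Eq. (C6),
$$\sum_kl_k\,\mathbb E\,v_{k'}^\top K_kv_{k'}\le44D\Big(1+\sum_k\mathbb E|v-v_{k'}|^2\Big)\le CD .$$
Summing Eq. (C7) over $k$ completes the proof. ∎

### 4. Proof of the lower bound

Let $|u|=1$ and $L=16C_1D$. Give the learner an extra observation: $\theta$ plus independent Gaussian noise of precision $LI-\Lambda\succ0$. Conditionally on it, the prior is $N(\theta_0,I/L)$ for some $\theta_0$.

Apply Lemma 1 to the hyperplanes with $|t_i|\le R$, and let $R\to\infty$. By martingale convergence, the inequality extends to the full process.

The points $(e_i,s_i)$, with $s_i=2|e_i\cdot\theta-t_i|$, have the law required by Lemma 2, and $H=LI+4\sum_i\Pi_{e_i}/s_i^2$. Use the inequality $u^\top H^{-1}u\ge2u\cdot z-z^\top Hz$ with $z=v/L$. It gives
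$$\mathbb E\,u^\top H^{-1}u\ge\frac3{2L}-\frac{L+4C_1D}{L^2}=\frac1{4L}.$$

Let $\theta''$ be a replica given the enlarged data, and put $Y=u\cdot(\theta-\theta'')$. We have shown that $\mathbb EY^2\ge1/(8L)$. Both $\theta-\theta_0$ and $\theta''-\theta_0$ have law $N(0,I/L)$, so $\mathbb EY^4\le48/L^2$. By Hölder's inequality,
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c/\sqrt L .$$

Finally, draw $\theta'$ from the original posterior with fresh randomness. Then $(\theta'',\theta')$ has the same law as $(\theta,\theta')$. The triangle inequality gives $\mathbb E|Y|\le2\,\mathbb E|u\cdot(\theta-\theta')|$, which proves (b). ∎

## Appendix D: Proof of Theorem 1

**Linearisation.** Consider parameters $\theta^*+h/n$ with $|h|\le R$. By (A1), for large $n$, an input with $|nm|>2RB$ has a constant label on this ball. The same is true of its linearised label $\operatorname{sign}(nm+x\cdot h)$.

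By (A2), inputs with $B>K$ and $|nm|\le2RB$ have probability at most $\varepsilon_K/n$ for large $n$, where $\varepsilon_K\to0$ as $K\to\infty$. For the remaining inputs, $(x,nm)$ lies in a compact set, and
$$nf(\theta^*+h/n,\xi)=nm+x\cdot h+O(KR^2/n).$$
The limit in (A2) has a density in its last coordinate, so this error term is negligible. Uniformly on bounded sets, we obtain
$$n\,Q\big(y_{\theta^*+h/n}\ne y_{\theta^*+h'/n}\big)\longrightarrow\int|x\cdot(h-h')|\,d\nu_Q.\tag{D1}$$
The same splitting gives $Q(y_\theta\ne y_{\theta^*})\le C_Q|\theta-\theta^*|$ for some finite $C_Q$. Together with (A3), Eq. (D1) also shows that the support of $\nu_P$ spans $\mathbb R^p$.

**Convergence of cells.** By (A2) and [26, Prop. 3.21], the training points $(x,-nm)$ converge in law, on compact sets, to a Poisson process with intensity $\nu_P\otimes dt$.

Let $\kappa_n(h,h')$ indicate that $\theta^*+h/n$ and $\theta^*+h'/n$ label the training set identically. Let $\kappa(h,h')$ indicate that $h$ and $h'$ share a cell of the limiting hyperplanes. On a fixed ball, the truncation above leaves a tight number of relevant samples, with vanishing linearisation errors. Hence $\kappa_n\to\kappa$ and $\kappa_n(0,\cdot)\to\kappa(0,\cdot)$ in law, locally in $L^1$.

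**The Gibbs learner.** Cover the shell $\{\delta\le|\theta-\theta^*|\le2\delta\}\cap\Theta$ with $N_0$ balls of radius $c_0\delta/(2C_0)$, centred in the shell. The number $N_0$ can be chosen independently of $\delta$. By (A3), one sample rules out an entire ball with probability at least $c_0\delta/2$.

Summing over dyadic shells, the probability that some consistent parameter has $n|\theta-\theta^*|\ge s$ is at most $N_0\sum_{j\ge0}\exp(-c_02^js/2)$.

It follows that the Gibbs output $\hat\theta$ satisfies $n(\hat\theta-\theta^*)\to U$ in law. Here $U$ is uniform on the Poisson cell containing the origin, which is almost surely bounded. The tail bound also gives uniform integrability. By Eq. (D1),
$$\mathcal E(Q)=\mathbb E\int|x\cdot U|\,d\nu_Q.\tag{D2}$$

**Proof of (i).** Run the boundary experiment with $\nu=\nu_P$ and $\Lambda=\lambda J$, where $0<\lambda\le1$. Denote the parameter and its replica by $h$ and $h'$. Both parts of the Proposition apply, with $D=1$.

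By stationarity, the cell of $h$, translated by $-h$, is independent of $h$ and has the law of the cell of the origin. On this cell, $h'-h$ has density proportional to
$$z\mapsto\exp\big(-\lambda z^\top Jz/2-\lambda h^\top Jz\big).$$
Since $\lambda h\to0$ in probability, $h'-h\to U$ in law as $\lambda\to0$. Part (a) bounds the second moments uniformly, so first moments converge. Thus $c|x|_J\le\mathbb E|x\cdot U|\le C|x|_J$ for every $x$. Eq. (D2) now gives (i).

The same argument with $M$ in place of $J$ proves the statements at the end of Sec. II.D.

**Proof of (ii).** Let the teacher be $\theta^*+h/n$. Draw $h$ from the law $\pi_n$ obtained by conditioning $N(0,(\lambda J)^{-1})$ on $|h|\le\sqrt n$. Given the inputs, $h$ and its replica have joint law
$$\frac{\pi_n(dh)\,\pi_n(dh')\,\kappa_n(h,h')}{\int\kappa_n(h,\cdot)\,d\pi_n}.$$
The limiting denominator is positive almost everywhere. The pair therefore converges in law to the corresponding pair in the boundary experiment.

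The supremum in (ii) is at least the Bayes error, and hence at least half the replica disagreement (Appendix A). By Eq. (D1) and Fatou's lemma, the limit inferior in (ii) is at least $\frac12\,\mathbb E\int|x\cdot(h-h')|\,d\nu_Q$. Letting $\lambda\to0$ gives $\frac12\mathcal E(Q)$. ∎

## Appendix E: Proof of Theorem 2

**A crude comparison.** Since $J\succeq\Lambda$ and $|x|_\Lambda\le1$, the measure $\mu_J$ has mass at most $n$. Also $\mathcal N(\Lambda)\preceq n\Lambda$. Let $G\ge1$ be the least number with $J\preceq G\Lambda$. Eqs. (1) and (B1) give $G/2\le1+17n^3\sqrt G$. Hence
$$|u|_\Lambda\le36n^3|u|_J\quad\text{for all }u.\tag{E1}$$
For $x$ in the support of $P$ or $Q$, the Gaussian tail bound gives
$$\mathbb E\big(|x\cdot\theta|-\tfrac12\big)_+\le|x|_\Lambda\exp\big(-1/(8|x|_\Lambda^2)\big)\le n^{-10}|x|_\Lambda.\tag{E2}$$

**Two simulations.** Let $R(u)$ be the smallest mean absolute error for estimating $u\cdot\theta$ from the $n$ samples. Let $R_-(u)$ and $R_+(u)$ be the same quantity in the boundary experiments with measures $\nu/2$ and $2\nu$. In any experiment,
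$$R(u)\le\mathbb E|u\cdot(\theta-\theta')|\le2R(u).$$
By the scaling in Appendix B, part (a) of the Proposition applies to $(\nu/2,J/4)$, and part (b) applies to $(2\nu,4J)$. Thus $R_-(u)\le C|u|_J$ and $R_+(u)\ge c|u|_J$.

The $n$ samples simulate the first experiment. Keep a Poisson$(n/2)$ number of them. Then generate the points with $|t|>\frac12$ independently, and label them $\operatorname{sign}(-t)$.

The second experiment simulates the $n$ samples. Choose at random $n$ of its points with $|t|\le\frac12$.

By Poisson concentration and Eq. (E2), each simulation fails with probability at most $n^{-8}$, once $n$ exceeds a universal constant. Clip the estimators to $[-n|u|_\Lambda,n|u|_\Lambda]$. The clipping and the failure event then cost at most $Cn^{-4}|u|_\Lambda$ in total. Hence
$$R_+(u)-Cn^{-4}|u|_\Lambda\le R(u)\le R_-(u)+Cn^{-4}|u|_\Lambda .$$
By Eq. (E1), for $n\ge n_0$ the finite-sample replicas satisfy $\mathbb E|u\cdot(\theta-\theta')|\asymp|u|_J$ for all $u$.

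**Classification.** The Gibbs error at $x$ is the expected length of the part of $[-\frac12,\frac12]$ that lies between $x\cdot\theta$ and $x\cdot\theta'$. By Eqs. (E1) and (E2), it differs from $\mathbb E|x\cdot(\theta-\theta')|$ by at most $72n^{-7}|x|_J$. It is therefore of order $|x|_J$.

Integrating over $Q$ gives both bounds for the Gibbs learner. Every other learner has at least half its error, by Appendix A. ∎
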